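\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\noi}{\noindent}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\Pb}{\overleftarrow{P}}
\newcommand{\Qf}{\overrightarrow{Q}}
\newcommand{\wto}{\stackrel{w}{\longrightarrow}}
\newcommand{\DI}{\mathbb{I}_{X^n\rightarrow Y^n}}

\begin{document}

\title{Directed Information on Abstract Spaces:\\ A Short Proof of the Weak Compactness Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charalambous and Stavrou base their topological analysis of directed information on a weak compactness theorem. It concerns a feedback channel and a feedforward channel on Polish alphabets. One of them is fixed and weakly continuous, while the other varies and takes its values in compact alphabets.

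We give a short proof of all parts of this theorem, with convergence understood along subsequences, as it must be. The usual argument first estimates tightness over the whole horizon and then identifies the conditional distributions of a limit. Here the limit is built one coordinate at a time from a single continuity lemma, and neither step is needed. The limiting channel is causal by construction, which the original statement does not assert.
\end{abstract}

\section{Introduction}

Directed information \cite{marko,massey} from a sequence $X^n=(X_0,\ldots,X_n)$ to a sequence $Y^n=(Y_0,\ldots,Y_n)$ is the quantity
\begin{align}
I(X^n\rightarrow Y^n)\triangleq\sum_{i=0}^n I(X^i;Y_i|Y^{i-1}).\label{eq:di}
\end{align}
It depends on a feedback channel $\{p_i(dx_i|x^{i-1},y^{i-1})\}$ and a feedforward channel $\{q_i(dy_i|y^{i-1},x^i)\}$, which generate the symbols in turn. Feedback capacity is a supremum of \eqref{eq:di} over the first channel \cite{tatikonda-mitter}, and the nonanticipative rate distortion function (RDF) is an infimum over the second \cite{cs}; see \cite{tsur} for a recent survey of directed information. On abstract alphabets, such extremum problems call for compactness of the joint distributions obtained by fixing one channel and varying the other.

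The main theorem of Charalambous and Stavrou \cite[Theorem III.5]{cs} provides this compactness. Its Part A fixes a weakly continuous feedback channel, assumes that the alphabets of the $Y_i$ are compact, and makes four assertions, A1)--A4). Its Part B exchanges the roles of the channels. The proof of Part A in \cite[Appendix C]{cs}, which follows Gihman and Skorohod \cite{gihman-skorohod} for A1), has four components.
\begin{itemize}
\item[(a)] Compact sets $K_0,K_1,\ldots$ are chosen recursively, uniformly over compact sets of histories. A product estimate then gives tightness of the joint distributions.
\item[(b)] The conditional distributions of a weak limit are shown to be the $p_i$, by passing to the limit in identities for conditional expectations and extending these to indicator functions.
\item[(c)] A second product estimate gives tightness of the feedback channel itself.
\item[(d)] A further argument with product test functions treats the reference measure in the relative entropy form of \eqref{eq:di}.
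\end{itemize}

The purpose of this paper is to replace all four by one standard fact: appending a coordinate with a weakly continuous kernel preserves weak convergence (Lemma~\ref{lem:append}). The results are as follows.
\begin{itemize}
\item[R1)] One induction replaces (a) and (b). If the distributions of $(X^{i-1},Y^{i-1})$ converge, then those of $(X^i,Y^{i-1})$ converge too, to an explicit limit. Their tightness is therefore automatic, and there is nothing to identify. The remaining coordinate $Y_i$ lies in a compact space.
\item[R2)] The same lemma, applied with all of $Y^n$ drawn first, replaces (d). The special case of Dirac measures replaces (c). Part B is Part A after a shift of indices.
\item[R3)] Under the hypotheses of the original theorem, the limiting channel is causal. As an application, the finite horizon nonanticipative RDF is attained for a weakly continuous source, compact reproduction alphabets, a jointly lower semicontinuous distortion, and a nonempty fidelity set.
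\end{itemize}
The proof of the compactness theorem uses no result of \cite{cs}. Apart from Fubini's theorem, it relies on the portmanteau theorem, Prohorov's theorem, and the existence of regular conditional distributions. The proof in \cite{cs} also uses both directions of Prohorov's theorem and regular conditional distributions.

\vspace*{0.2cm}
\noi{\bf Relation to earlier work.} In stochastic control, A1) is known as compactness of the set of strategic measures. It was established, in more general models, by Sch\"al \cite{schal} and Balder \cite{balder}. Y\"uksel and Saldi \cite{yuksel-saldi} treat it by the same division of labor as (a) and (b): they obtain relative compactness, and then closedness from a characterization by integral identities. The closest work in structure is that of Bartl \cite[Theorem 1.3]{bartl}, who gives a general one-step compactness criterion for products of a set of measures with a set of kernels. He derives it from a representation theory for conditional sublinear expectations, which is not needed here. The idea of propagating the distribution of the entire history appears in Witsenhausen's standard form \cite{witsenhausen}; see also \cite{yuksel}. Lemma~\ref{lem:append} is a form of \cite[Proposition 7.30]{bertsekas-shreve}, and we include its proof.

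Thus neither the compactness result nor the individual tools are new. The contribution is the argument that makes (a)--(d) unnecessary. For the content of \cite{gihman-skorohod,schal,balder} we rely on the accounts in \cite{cs,feinberg}.

Section~\ref{sec:channels} fixes the notation. Section~\ref{sec:main} states and proves the theorem and gives the application. The textbook results that we use are stated in Appendix~\ref{app:background}.

\section{Nonanticipative Channels on Abstract Spaces}\label{sec:channels}

\noi{\bf Notations and Preliminaries.}\\
All spaces are nonempty Polish spaces with their Borel $\sigma$-algebras. We write $\cM(\cS)$ for the probability measures on $\cS$, $BC(\cS)$ for the bounded continuous real functions, and $\wto$ for weak convergence. If $\gamma\in\cM(\cS)$ and $k$ is a stochastic kernel on $\cT$ given $\cS$, then
\begin{align*}
(\gamma\otimes k)(ds,dt)\triangleq\gamma(ds)\,k(dt|s)
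\end{align*}
is a probability measure on $\cS\times\cT$ with first marginal $\gamma$. Repeated products are read from left to right, and product spaces that differ only in the order of their factors are identified. The kernel $k$ is {\it weakly continuous} if $s\mapsto\int g(t)k(dt|s)$ is continuous for each $g\in BC(\cT)$.

Fix a horizon $n\geq0$ and alphabets $\cX_i,\cY_i$, $i=0,\ldots,n$. Put
\begin{align*}
\cX_{0,i}\triangleq\times_{j=0}^i\cX_j,\qquad\cY_{0,i}\triangleq\times_{j=0}^i\cY_j,\qquad\cH_i\triangleq\cX_{0,i}\times\cY_{0,i}.
\end{align*}
An empty product, such as $\cH_{-1}$, is a one-point space.

\vspace*{0.2cm}
\noi{\bf Feedback and Feedforward Channels.}\\
A {\it feedback channel} $\Pb_{0,n}$ is a sequence of stochastic kernels $p_i$ on $\cX_i$ given $\cH_{i-1}$. A {\it feedforward channel} $\Qf_{0,n}$ is a sequence of stochastic kernels $q_i$ on $\cY_i$ given $\cH_{i-1}\times\cX_i$. In both cases $i=0,\ldots,n$. The associated causally conditioned distributions are
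\begin{align*}
\Pb_{0,n}(dx^n|y^{n-1})&\triangleq p_0(dx_0)\,p_1(dx_1|x_0,y_0)\cdots p_n(dx_n|x^{n-1},y^{n-1}),\\
\Qf_{0,n}(dy^n|x^n)&\triangleq q_0(dy_0|x_0)\,q_1(dy_1|y_0,x^1)\cdots q_n(dy_n|y^{n-1},x^n).
\end{align*}
The marginal of the first on $\cX_{0,i}$ depends only on $y^{i-1}$, and the marginal of the second on $\cY_{0,i}$ depends only on $x^i$. These are the consistency (causality) conditions {\bf C1} and {\bf C2} of \cite{cs}. In that paper, too, a consistent family enters a joint distribution through kernels that represent it. We allow arbitrary kernels, so every choice of representatives is covered.

\vspace*{0.2cm}
\noi{\bf Joint and Reference Distributions.}\\
Let $P_{0,-1}$ be the unit mass on $\cH_{-1}$, and define
\begin{align}
P_{0,i}\triangleq P_{0,i-1}\otimes p_i\otimes q_i\in\cM(\cH_i),\qquad i=0,\ldots,n.\label{eq:joint}
\end{align}
The joint distribution of the two channels is $\Pb_{0,n}\otimes\Qf_{0,n}\triangleq P_{0,n}$. Its marginals on $\cX_{0,n}$ and $\cY_{0,n}$ are denoted by $\mu_{0,n}$ and $\nu_{0,n}$.

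Any $\nu\in\cM(\cY_{0,n})$ factors into kernels $\nu_i(dy_i|y^{i-1})$. The distribution $\Pb_{0,n}\otimes\nu$ is defined by \eqref{eq:joint} with $\nu_i$ in place of $q_i$. Likewise, for $\mu\in\cM(\cX_{0,n})$, the distribution $\mu\otimes\Qf_{0,n}$ is defined with $\mu_i(dx_i|x^{i-1})$ in place of $p_i$.

For $j\leq i$, the kernel $p_j$ does not depend on $y_i$, and $\nu_i$ does not depend on $x_j$. By Fubini's theorem each $\nu_i$ can therefore be moved in front of $p_i,\ldots,p_0$, which gives
\begin{align}
\Pb_{0,n}\otimes\nu=\nu\otimes p_0\otimes p_1\otimes\cdots\otimes p_n.\label{eq:open}
\end{align}
Here $p_i$ is regarded as a kernel given $(y^n,x^{i-1})$ that ignores $y_i,\ldots,y_n$. This does not affect its weak continuity.

\section{Weak Convergence and Compactness}\label{sec:main}

\subsection{The Compactness Theorem}

The proof rests on the following lemma.

\begin{lemma}(Appending a coordinate)\label{lem:append}{\ \\}
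Let $k$ be a weakly continuous kernel on $\cT$ given $\cS$. If $\gamma^\alpha\wto\gamma^o$ in $\cM(\cS)$, then $\gamma^\alpha\otimes k\wto\gamma^o\otimes k$.
\end{lemma}

\begin{proof}
Give $\cS\times\cT$ the metric $d_{\cS}+d_{\cT}$. By Theorem~\ref{thm:portmanteau}, it suffices to consider a bounded, uniformly continuous test function $f$. Let $\omega$ be its modulus of continuity, and put $F(s)\triangleq\int f(s,t)k(dt|s)$. Then
\begin{align*}
|F(s')-F(s)|\leq\omega\big(d_{\cS}(s,s')\big)+\Big|\int f(s,t)k(dt|s')-\int f(s,t)k(dt|s)\Big|.
\end{align*}
Both terms tend to zero as $s'\rightarrow s$, the second because $f(s,\cdot)\in BC(\cT)$. Hence $F\in BC(\cS)$, and
\[
\int f\,d(\gamma^\alpha\otimes k)=\int F\,d\gamma^\alpha\longrightarrow\int F\,d\gamma^o=\int f\,d(\gamma^o\otimes k).\qedhere
\]
\end{proof}

We now state \cite[Theorem III.5]{cs}. Remark~\ref{rem:wording} accounts for the differences in wording.

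\begin{theorem}(Weak compactness)\label{thm:main}{\ \\}
{\bf Part A.} Let $\cX_{0,n}$ be Polish and $\cY_{0,n}$ compact Polish. Fix a feedback channel $\Pb_{0,n}$ such that

\noi{\bf CA}: the kernels $p_0,\ldots,p_n$ are weakly continuous.
\begin{itemize}
\item[A1)] For every sequence of feedforward channels $\Qf^\alpha_{0,n}$, $\alpha=1,2,\ldots$, there are a subsequence and a feedforward channel $\Qf^o_{0,n}$ such that, along the subsequence,
\begin{align*}
\Pb_{0,n}\otimes\Qf^\alpha_{0,n}\wto\Pb_{0,n}\otimes\Qf^o_{0,n},\qquad\mu^\alpha_{0,n}\wto\mu^o_{0,n},\qquad\nu^\alpha_{0,n}\wto\nu^o_{0,n},
\end{align*}
where $\mu$ and $\nu$ denote the corresponding marginals. In particular, the joint distributions are relatively compact, and each of their weak limit points has this form.
\item[A2)] The family $\{\Pb_{0,n}(\cdot|y^{n-1}):y^{n-1}\in\cY_{0,n-1}\}$ is uniformly tight.
\item[A3)] The measures $\Qf_{0,n}(\cdot|x^n)$, over all feedforward channels and all $x^n$, form a relatively compact set.
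\item[A4)] If $\nu^\alpha\wto\nu^o$ in $\cM(\cY_{0,n})$, then $\Pb_{0,n}\otimes\nu^\alpha\wto\Pb_{0,n}\otimes\nu^o$. This applies in particular to the marginals in A1).
\end{itemize}

\noi{\bf Part B.} Let $\cX_{0,n}$ be compact Polish and $\cY_{0,n}$ Polish. Fix a feedforward channel $\Qf_{0,n}$ such that

\noi{\bf CB}: the kernels $q_0,\ldots,q_n$ are weakly continuous.
\begin{itemize}
\item[B1)] For every sequence of feedback channels $\Pb^\alpha_{0,n}$, there are a subsequence and a feedback channel $\Pb^o_{0,n}$ such that, along the subsequence,
\begin{align*}
\Pb^\alpha_{0,n}\otimes\Qf_{0,n}\wto\Pb^o_{0,n}\otimes\Qf_{0,n},\qquad\mu^\alpha_{0,n}\wto\mu^o_{0,n},\qquad\nu^\alpha_{0,n}\wto\nu^o_{0,n}.
\end{align*}
In particular, the joint distributions are relatively compact, and each of their weak limit points has this form.
\item[B2)] The family $\{\Qf_{0,n}(\cdot|x^n):x^n\in\cX_{0,n}\}$ is uniformly tight.
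\item[B3)] The measures $\Pb_{0,n}(\cdot|y^{n-1})$, over all feedback channels and all $y^{n-1}$, form a relatively compact set.
\item[B4)] If $\mu^\alpha\wto\mu^o$ in $\cM(\cX_{0,n})$, then $\mu^\alpha\otimes\Qf_{0,n}\wto\mu^o\otimes\Qf_{0,n}$. This applies in particular to the marginals in B1).
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Part A.} A1) Let $P^\alpha_{0,i}$ be given by \eqref{eq:joint} with the kernels $q^\alpha_i$. Suppose that we have found kernels $q^o_0,\ldots,q^o_{i-1}$ and a subsequence along which
\begin{align*}
P^\alpha_{0,i-1}\wto P^o_{0,i-1}=p_0\otimes q^o_0\otimes\cdots\otimes p_{i-1}\otimes q^o_{i-1}.
\end{align*}
For $i=0$ this is trivial. By Lemma~\ref{lem:append}, along the same subsequence,
\begin{align}
P^\alpha_{0,i-1}\otimes p_i\wto P^o_{0,i-1}\otimes p_i.\label{eq:step}
\end{align}
The measures on the left converge, so they are tight by Theorem~\ref{thm:prohorov}. They are the marginals of the $P^\alpha_{0,i}$ on $\cH_{i-1}\times\cX_i$, and the remaining factor $\cY_i$ is compact. Hence the $P^\alpha_{0,i}$ are tight too, and along a further subsequence they converge to some $P^o_{0,i}$. By \eqref{eq:step}, the marginal of $P^o_{0,i}$ on $\cH_{i-1}\times\cX_i$ is $P^o_{0,i-1}\otimes p_i$. Theorem~\ref{thm:disintegration} thus provides a kernel $q^o_i$ with
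\begin{align*}
P^o_{0,i}=P^o_{0,i-1}\otimes p_i\otimes q^o_i.
\end{align*}
This completes the induction. The case $i=n$ is the convergence of the joint distributions, which implies that of their marginals.

A4) Apply Lemma~\ref{lem:append} $n+1$ times in \eqref{eq:open}.

A2) By \eqref{eq:open}, $\Pb_{0,n}(\cdot|y^{n-1})$ is a marginal of $\Pb_{0,n}\otimes\delta_{y^n}$. By A4), it depends continuously on the point $y^n$ of the compact space $\cY_{0,n}$. The family is therefore compact, and it is tight by Theorem~\ref{thm:prohorov}.

A3) Every set of probability measures on the compact space $\cY_{0,n}$ is tight, and hence relatively compact.

{\bf Part B.} Apply Part A with horizon $n+1$ to the sequence $*,x_0,y_0,\ldots,x_n,y_n,*$, where $*$ is a constant symbol. That is, let $\cX'_0$ and $\cY'_{n+1}$ be one-point spaces, and put
\begin{align*}
\cY'_i=\cX_i,\qquad\cX'_{i+1}=\cY_i,\qquad q'_i=p_i,\qquad p'_{i+1}=q_i,\qquad i=0,\ldots,n.
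\end{align*}
The joint distribution is unchanged, while the two channels exchange roles, as do $\mu$ and $\nu$. For the primed system, {\bf CA} is {\bf CB}, and A1)--A4) are B1)--B4).
\end{proof}

\begin{remark}(Comparison with the original statement)\label{rem:wording}
\begin{itemize}
\item[(1)] In \cite{cs}, A1) and B1) say that the sequence of joint distributions converges, and present relative compactness as an equivalent formulation. Only the latter formulation is true. For example, let $n=0$, let $\cX_0$ be a point, let $\cY_0=\{0,1\}$, and let $q^\alpha_0$ alternate between $\delta_0$ and $\delta_1$. The limits in A1), A4), B1), B4) of \cite{cs} must therefore be taken along a subsequence.
\item[(2)] In A2) and B2) the channel is fixed and the conditioning sequence varies, as in the proof in \cite{cs}. Tightness over all channels would fail already for $p_0=\delta_m$ on $\mathbb{R}$, $m=1,2,\ldots$.
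\item[(3)] In \cite{cs}, the limiting channel is not asserted to satisfy {\bf C2} in A1), or {\bf C1} in B1), and further hypotheses are introduced for that purpose. Above it is a sequence of causal kernels, so it satisfies these conditions automatically. We do not assert that $\Qf^\alpha_{0,n}(\cdot|x^n)$ converges for each individual $x^n$; this is not part of the original theorem either.
\end{itemize}
\end{remark}

\begin{remark}(Noncompact alphabets and unbounded horizon)
\begin{itemize}
\item[(1)] The proof of A4) does not use compactness. In A1), compactness of $\cY_{0,n}$ can be replaced by tightness of $\{\nu^\alpha_{0,n}\}$. Indeed, for compact $K\subset\cH_{i-1}\times\cX_i$ and $L\subset\cY_i$,
\begin{align*}
P^\alpha_{0,i}(K\times L)\geq(P^\alpha_{0,i-1}\otimes p_i)(K)-\nu^\alpha_{0,n}\{y_i\notin L\},
\end{align*}
so the $P^\alpha_{0,i}$ in the induction step are again tight.
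\item[(2)] The induction never changes a kernel that it has already constructed. If the channels are given for all $i\geq0$ and the hypotheses hold for every $n$, then a diagonal subsequence and one sequence $q^o_0,q^o_1,\ldots$ serve all horizons at once.
\end{itemize}
\end{remark}

\subsection{Application of Theorem~\ref{thm:main}}

Following \cite{cs}, we work with directed information in its relative entropy form,
\begin{align}
\DI(\Pb_{0,n},\Qf_{0,n})\triangleq\mathbb{D}\big(\Pb_{0,n}\otimes\Qf_{0,n}\,\big\|\,\Pb_{0,n}\otimes\nu_{0,n}\big).\label{eq:kl}
\end{align}
For a source $\Pb_{0,n}$, a distortion function $d_{0,n}:\cH_n\rightarrow[0,\infty]$ and a level $D\geq0$, the fidelity set and the finite horizon nonanticipative RDF are
\begin{align}
\mathcal{Q}_{0,n}(D)&\triangleq\Big\{\Qf_{0,n}:\frac{1}{n+1}\int d_{0,n}\,d(\Pb_{0,n}\otimes\Qf_{0,n})\leq D\Big\},\nonumber\\
R^{na}_{0,n}(D)&\triangleq\inf_{\Qf_{0,n}\in\mathcal{Q}_{0,n}(D)}\DI(\Pb_{0,n},\Qf_{0,n}).\label{eq:rdf}
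\end{align}
Since the limit in A1) is causal, it can serve as a reproduction channel in \eqref{eq:rdf}.

\begin{theorem}(Lower semicontinuity and existence)\label{thm:rdf}{\ \\}
Assume the hypotheses of Theorem~\ref{thm:main}, Part A.
\begin{itemize}
\item[1)] If the joint distributions $\Pb_{0,n}\otimes\Qf^\alpha_{0,n}$ converge weakly to $\Pb_{0,n}\otimes\Qf^o_{0,n}$, then
\begin{align*}
\DI(\Pb_{0,n},\Qf^o_{0,n})\leq\liminf_{\alpha\rightarrow\infty}\DI(\Pb_{0,n},\Qf^\alpha_{0,n}).
\end{align*}
\item[2)] If $d_{0,n}$ is lower semicontinuous on $\cH_n$ and $\mathcal{Q}_{0,n}(D)$ is nonempty, then the infimum in \eqref{eq:rdf} is attained.
\end{itemize}
\end{theorem}

\begin{proof}
The argument is given in Appendix~\ref{app:rdf}.
\end{proof}

Unlike \cite[Theorem III.11]{cs}, part 2) places no continuity or uniform convergence condition on the reproduction kernels. Its hypothesis on the distortion is different: joint lower semicontinuity replaces joint measurability together with continuity in $y^n$.

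\section{Conclusion}

The weak compactness theorem of \cite{cs}, for a fixed weakly continuous channel and a varying channel with values in compact alphabets, follows from the continuity of $\gamma\mapsto\gamma\otimes k$. If a subsequence is extracted after each time step, tightness is inherited from convergence, and the limit comes already factored into causal kernels.

\appendices

\section{Background Material}\label{app:background}

Let $\cS$ and $\cT$ be Polish spaces with fixed metrics. By definition, $\gamma^\alpha\wto\gamma$ if $\int f\,d\gamma^\alpha\rightarrow\int f\,d\gamma$ for all $f\in BC(\cS)$. A set $M\subset\cM(\cS)$ is {\it tight}, or {\it uniformly tight}, if for each $\epsilon>0$ one compact set has measure at least $1-\epsilon$ under all members of $M$. It is {\it relatively compact} if each sequence in $M$ has a subsequence with a weak limit in $\cM(\cS)$.

\begin{theorem}(Portmanteau theorem)\label{thm:portmanteau} \cite[Theorem 2.1]{billingsley}{\ \\}
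If $\int f\,d\gamma^\alpha\rightarrow\int f\,d\gamma$ for all bounded, uniformly continuous $f$, then $\gamma^\alpha\wto\gamma$.
\end{theorem}

\begin{theorem}(Prohorov's theorem)\label{thm:prohorov} \cite[Theorems 5.1 and 5.2]{billingsley}{\ \\}
A subset of $\cM(\cS)$ is relatively compact if and only if it is tight.
\end{theorem}

\begin{theorem}(Regular conditional distributions)\label{thm:disintegration} \cite[Corollary 7.27.2]{bertsekas-shreve}{\ \\}
A probability measure on $\cS\times\cT$ with first marginal $\gamma$ equals $\gamma\otimes k$ for some stochastic kernel $k$ on $\cT$ given $\cS$.
\end{theorem}

The last result is needed only for Theorem~\ref{thm:rdf}.

\begin{theorem}(Lower semicontinuity)\label{thm:lsc} \cite[Lemma 1.4.3 and Theorem A.3.12]{dupuis-ellis}{\ \\}
Let $\gamma^\alpha\wto\gamma$ and $\theta^\alpha\wto\theta$ in $\cM(\cS)$. Then
\begin{itemize}
\item[(a)] $\mathbb{D}(\gamma\|\theta)\leq\liminf_\alpha\mathbb{D}(\gamma^\alpha\|\theta^\alpha)$;
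\item[(b)] $\int f\,d\gamma\leq\liminf_\alpha\int f\,d\gamma^\alpha$ for every lower semicontinuous $f:\cS\rightarrow[0,\infty]$.
\end{itemize}
\end{theorem}

\section{Proof of Theorem~\ref{thm:rdf}}\label{app:rdf}

1) Convergence of the joint distributions gives $\nu^\alpha_{0,n}\wto\nu^o_{0,n}$. By A4), $\Pb_{0,n}\otimes\nu^\alpha_{0,n}\wto\Pb_{0,n}\otimes\nu^o_{0,n}$. Both arguments of the relative entropy in \eqref{eq:kl} thus converge, and Theorem~\ref{thm:lsc}(a) applies.

2) Take a minimizing sequence in $\mathcal{Q}_{0,n}(D)$. By A1), along a subsequence its joint distributions converge to $\Pb_{0,n}\otimes\Qf^o_{0,n}$ for some feedforward channel $\Qf^o_{0,n}$. This channel belongs to $\mathcal{Q}_{0,n}(D)$ by Theorem~\ref{thm:lsc}(b), and it attains the infimum by 1).\qed

\end{document}
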